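\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\textup{I}}
\newcommand{\KL}{\textup{D}_{\textup{kl}}}
\newcommand{\CC}{\textup{CC}}
\newcommand{\AS}{\textup{AS}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\tail}{tail}

\title{The Communication Cost of Structured Estimation\\ via a Simulation by Adaptive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
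\maketitle

\begin{abstract}
We ask which kinds of structure make distributed estimation cheap. Machines hold Gaussian samples whose mean lies in a known set $\Theta\subset\R^d$, and they run a fully interactive blackboard protocol. We show that for \emph{every} bounded convex set $\Theta$, the number of bits needed to estimate the mean equals, up to logarithmic factors, the number of measurements needed in \emph{adaptive compressed sensing} over $\Theta$. The same holds for sparse vectors and low-rank matrices, up to doubling the sparsity or rank. The only requirement is that the target error be logarithmically smaller than the noise level of one machine, and some such requirement is necessary.

The main tool is a \emph{simulation theorem}, which reproduces the entire transcript of a protocol from a nearly linear number of adaptive measurements. For weak signals it applies to all protocols and does not depend on the dimension. When each machine sends subpolynomially many bits, it extends, at an additive cost of about $d$ measurements, to every subpolynomial signal strength. It fails at polynomial signal strength.
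\end{abstract}

\section{Introduction}

When data are spread over many machines, the accuracy of an estimator is limited by the number of bits that the machines exchange. The basic model for this tradeoff is Gaussian mean estimation. Each machine holds $n$ samples from $\N(\theta,\sigma^2I_d)$, where $\theta$ lies in a known set $\Theta$. By sufficiency, and after measuring $\theta$ in units of $\sigma/\sqrt n$, we may assume that each machine holds one sample from $\N(\theta,I_d)$.

Without structure, communication must grow with the dimension \cite{ZDJW13,GMN14}. Braverman, Garg, Ma, Nguyen and Woodruff \cite{BGMNW16} asked whether structure changes this. Their distributed data processing inequality shows that sparsity does not: in the communication-limited regime, $C$ bits leave a squared error of $\Omega(kd/C)$ for $k$-sparse means. Later work gave more flexible lower bound methods \cite{HOW18,BHO20,ACST23} and treated further sets, such as block-sparse vectors \cite{ACST22} and rank-one tensors \cite{DH24}. The answers vary. For block-sparse vectors, for instance, interaction saves a polynomial factor. To our knowledge, no characterization was known for a general set $\Theta$.

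A separate literature studies \emph{adaptive sensing}. There a single observer chooses vectors $u_1,\dots,u_M$ of length at most one, and sees $\inner{u_t,\theta}$ plus standard Gaussian noise before choosing $u_{t+1}$. Arias-Castro, Cand\`es and Davenport \cite{ACD13} proved that the squared error for $k$-sparse vectors is $\Omega(kd/M)$. This is the bound of \cite{BGMNW16} with bits replaced by measurements. Acharya et al.\ \cite{ACST22} studied the two models side by side and carried an algorithm from one to the other.

We show that the two models agree for every structure. Let $\CC(\Theta,\eps)$ be the least number of bits with which a protocol, using any number of machines, estimates every $\theta\in\Theta$ within Euclidean distance $\eps$ with probability $3/4$. Let $\AS(\Theta,\eps)$ be the corresponding number of adaptive measurements. Let $\Theta^+$ be the union of all segments with both endpoints in $\Theta$.

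\begin{theorem}\label{thm:minimax}
There is a constant $c>0$ such that the following holds. Let $\Theta$ be any subset of the ball of radius $R\ge2$ in $\R^d$, let $0<\eps<1$, and put $\ell=\log(dR/\eps)$. If $\eps\le c/\ell$, then
\[
\CC(\Theta,3\eps)\le O(\ell)\cdot\AS(\Theta,\eps)
\qquad\text{and}\qquad
\AS(\Theta,3\eps)\le \ell^{O(1)}\cdot\CC(\Theta^+,\eps).
\]
\end{theorem}

For convex sets $\Theta^+=\Theta$. For sparse vectors or low-rank matrices, passing to $\Theta^+$ at most doubles the sparsity or rank. The first inequality is easy, since a machine can report one linear measurement of its sample. The second says that protocols of this simple form are nearly optimal. Nonlinear local computation, long messages and repeated visits to a machine save only logarithmic factors.

The condition on $\eps$ describes the regime of many machines. For example, the centralized rate for $k$-sparse means satisfies it once there are $k\,\ell^{O(1)}$ machines. The theorem is false for $\eps$ of order $\sqrt{\log d}$ (Proposition~\ref{prop:limits}). As a second application, we determine the cost of estimating an unstructured mean in an \emph{arbitrary norm} (Corollary~\ref{cor:norm}).

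\subsection{The Simulation Theorem}

Existing techniques bound a divergence between transcripts. For instance, the Fisher information of a $C$-bit transcript has trace $O(C)$ at every $\theta$ \cite{BHO20}, as does that of $C$ measurements. This does not give Theorem~\ref{thm:minimax}, because the informative directions depend on $\theta$, and finding them can be the whole difficulty. We instead reproduce the transcript itself. A procedure \emph{simulates} a protocol within $\delta$ on a set of parameters if, for each $\theta$ in the set, its output is within total variation distance $\delta$ of the transcript.

\begin{theorem}[Simulation]\label{thm:sim}
Let $\Pi$ be a blackboard protocol with at most $C\ge2$ bits, in which each machine writes at most $b\ge 1$ bits, and let $0<\delta\le1/2$. There is an adaptive sensing algorithm that simulates $\Pi$ within $\delta$ on $\{|\theta|\le R\}$ with $M$ measurements, where:
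\begin{enumerate}
\item[(a)] if $R\le c/\log(C/\delta)$ for a universal constant $c>0$, then $M\le C\cdot(\log(2C)/\delta)^{O(1)}$;
\item[(b)] for every $R\ge2$, with $H=Rb\log(2C)/\delta$,
\[
M\le (C+d)\cdot H^{O(1)}\exp\Big(O\big(\sqrt{\log(C/\delta)\log H}\,\big)\Big).
\]
\end{enumerate}
\end{theorem}

The theorem mentions no task, prior or loss. Every lower bound for adaptive sensing in these ranges therefore lifts to fully interactive protocols. For constant $\delta$, part (b) gives $M\le(C+d)\,C^{o(1)}$ whenever $Rb=C^{o(1)}$. This range of $R$ is the best possible: even for $b=1$, an overhead of $R^2/\log d$ can be necessary (Proposition~\ref{prop:limits}).

\medskip\noindent{\bf Techniques and earlier ideas:}
The statement is in the spirit of the reduction from turnstile streaming to linear sketches \cite{LNW14} and of query-to-communication lifting \cite{GPW17}. Steinhardt, Valiant and Wager \cite{SVW16} simulate protocols by statistical queries for general distributions, with overhead exponential in $b$. Our proof has four steps.

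First, we let each machine reveal a little extra information, so that the conditional law of its sample always mixes rapidly. This plays the role of the density-restoring partition of \cite{GPW17}. The potential argument follows the idea of Austin's decomposition into concentrated measures \cite{Aus18}. A fresh machine can then take over the conversation by running the proximal sampler \cite{LST21}, with its own data as the driving noise. Fresh users also replace old ones, by rejection sampling, in the work of Joseph et al.\ \cite{JMNR19} on local privacy.

Second, we write the log-likelihood of each message as a smooth function of $\theta$ whose Dirichlet energy is at most the information in the message.

Third, we simulate noisy evaluations of smooth functions by linear measurements. Discarding directions of low influence causes errors that would add up over a long protocol. We remove them by a recursion in which time and dimension are halved together. It combines online principal component analysis \cite{BGKL15}, rejection sampling of pieces of a transcript \cite{BBCR10}, and a classical unbiased estimator of the exponential \cite{BK85}.

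Fourth, for strong signals we use a packing argument familiar from statistical query theory \cite{Szo09}. Either the next bit depends on $\theta$ through a low-degree polynomial, or we can move our reference point closer to $\theta$.

\begin{remark}
The simulation is not computationally efficient, and turning it back into a protocol may increase the number of machines. We do not know whether a nearly linear simulation exists when $R\ge1$ and $b$ is polynomial in $C$. The sparse lower bound of \cite{BGMNW16} loses no logarithms and also holds for few machines, and our results do not imply those features.
\end{remark}

\noindent{\bf Organization of the paper:}
Section~\ref{sec:setup} defines the models. Section~\ref{sec:main} derives Theorem~\ref{thm:sim} from four propositions. Section~\ref{sec:app} gives the applications and the counterexamples. Sections~\ref{sec:interaction}--\ref{sec:strong} prove the four propositions. Standard facts are collected in Appendix~\ref{sec:tool}.

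\section{Setup, Notation and Preliminaries}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and $\gamma=\N(0,I_d)$. The letters $Z,Z'$ denote independent standard Gaussian vectors. Information is measured in nats, and all implied constants are universal.

\subsection{Protocols and sensing algorithms}

In a \emph{blackboard protocol}, machine $j$ holds $X_j\sim\N(\theta,I_d)$, independently of the others. The current contents of the blackboard determine who writes next. That machine writes a random bit whose law depends on its sample and on the blackboard. We also allow countable mixtures of protocols, that is, public coins. A simulator can draw these coins itself, so we regard them as fixed. By padding, and by numbering machines in the order in which they first speak, we may assume that there are exactly $C$ rounds and at most $C$ machines. We use the \emph{rectangle property}: the probability of a transcript given the samples is a product of one factor for each machine.

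In each round of a \emph{sequential protocol}, a fresh machine sends a message from a finite alphabet, through a channel determined by the earlier messages. The \emph{null information} of the round is the mutual information between the sample and the message when the sample has law $\gamma$. The protocol has null information at most $\Gamma$ if these quantities sum to at most $\Gamma$ on every run.

A \emph{measurement} returns $\inner{u,\theta}+\N(0,1)$ for a chosen $u$ with $|u|\le1$. By averaging, $\inner{v,\theta}+\N(0,s^2)$ can be obtained for any $v$ from $\lceil|v|^2/s^2\rceil$ measurements.

\subsection{Smooth queries}

The following model lies between protocols and sensing.

\begin{definition}
A \emph{smooth query} is a function $f(\theta)=\E\,\phi(\theta+Z)$, where $\phi$ and its weak gradient are in $L^2(\gamma)$. Its \emph{influence matrix} is $\rho=\E_\gamma[\nabla\phi\nabla\phi^\top]$, its \emph{cost} is $\tr\rho$, and its \emph{answer} is $f(\theta)+\N(0,1)$. A \emph{strategy} makes smooth queries adaptively and may toss coins. A \emph{run} of a strategy records its coins, queries and answers.
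\end{definition}

By the Hermite expansion, every $\phi\in L^2(\gamma)$ satisfies $\E\phi(\theta+Z)=\sum_k\inner{T_k,\theta^{\otimes k}}$ for symmetric tensors $T_k$ with
\begin{equation}\label{eq:hermite}
\E_\gamma\phi^2=\sum_k k!\,\|T_k\|_F^2,\qquad \E_\gamma|\nabla\phi|^2=\sum_k k\cdot k!\,\|T_k\|_F^2 .
\end{equation}
Conversely, every series for which the last sum is finite is a smooth query.

If $P$ is an orthogonal projection and $P^\perp=I-P$, then $f\circ P$ is the smooth query given by $x\mapsto\E\phi(Px+P^\perp Z)$. Its cost is at most that of $f$, and the range of its influence matrix lies in the range of $P$.

\medskip\noindent{\bf Error terms: }
Except in Section~\ref{sec:linear}, we put
\[
L=\lceil\kappa\log(C/\delta)\rceil,\qquad a=\sqrt{15(L+1)},
\]
where $\kappa$ is a large universal constant. The rates hidden in $e^{-\Omega(L)}$ do not depend on $\kappa$. Such a term therefore absorbs any fixed polynomial in $C$, $L$ and $1/\delta$, and is at most $\delta$.

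\section{Simulating Protocols by Adaptive Sensing}\label{sec:main}

In this section we reduce Theorem~\ref{thm:sim} to four statements. The first two treat weak signals.

\begin{proposition}[Removing interaction]\label{prop:A}
On $\{|\theta|\le1/a\}$, the protocol $\Pi$ is simulated within $O(\delta)$ by a sequential protocol with at most $C$ rounds and null information at most $C/\delta$, whose machines hold samples from $\N(a\theta,I_d)$.
\end{proposition}

\begin{proposition}\label{prop:B}
On $\{|\theta|\le1/a^2\}$, any such sequential protocol is simulated within $O(\delta)$ by a strategy that makes at most $CL$ smooth queries to $a^2\theta$, of total cost $O(CL^2/\delta^2)$.
\end{proposition}

For strong signals we replace these by the following.

\begin{proposition}\label{prop:D}
Let $R\ge2$ and let $k\ge1$ be an integer. On $\{|\theta|\le R\}$, the protocol $\Pi$ is simulated within $O(\delta)$ by $d\,H^{O(1)}e^{O(L/k)}$ measurements, followed by a strategy that makes $O(CL)$ smooth queries to $\theta/R$, of total cost $C\,H^{O(k)}$.
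\end{proposition}

The last statement removes the nonlinearity.

\begin{proposition}[Linearization]\label{prop:C}
On $\{|\theta|\le1\}$, a strategy that always makes at most $N\ge2$ queries of total cost at most $B$ is simulated within $O(\delta)$ by $O\big((N+B)\,\delta^{-3}\log^{12}((N+B)/\delta)\big)$ measurements.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
For (a), compose Propositions~\ref{prop:A}, \ref{prop:B} and~\ref{prop:C}. One measurement of $a^2\theta$ takes $\lceil a^4\rceil=O(L^2)$ measurements of $\theta$. For (b), compose Propositions~\ref{prop:D} and~\ref{prop:C} with $k=\lceil\sqrt{L/\log H}\,\rceil$. In both cases the error is $O(\delta)$, and we rescale $\delta$ by a constant.
\end{proof}

\section{Applications to Estimation Problems}\label{sec:app}

We first record the easy direction. On $\{|\theta|\le R\}$ with $R\ge2$, an algorithm with $M$ measurements is simulated within $0.01$ by a protocol with $O(M\log(MR))$ bits. Machine $t$ clips $\inner{u_t,X_t}$ at $\pm(R+O(\sqrt{\log 2M}))$ and announces its cell in a grid of mesh $c/M$. A uniform point of that cell is within total variation distance $0.01/M$ of a true measurement, if $c$ is small. This point is drawn with public coins, which may be discretized finely enough for the estimation problems below.

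\subsection{Warm-up: estimation in an arbitrary norm}

Fix a norm $\|\cdot\|$ on $\R^d$ and $\eps>0$. Let $W_*$ attain the optimal design value
\[
T=\min\big\{\tr W:\ W\succ0,\ \Pr[\|W^{-1/2}Z\|\le\eps]\ge0.6\big\}.
\]

\begin{corollary}\label{cor:norm}
Suppose that $\tr W_*^{-1}\le c/\log^2(T+2)$ for a small constant $c$. Any protocol that achieves $\|\hat\theta-\theta\|\le\eps$ with probability $3/4$ for all $|\theta|\le1$ uses at least $T/\log^{O(1)}T$ bits. Error $3\eps$ is achieved without interaction using $O(T\log T)$ bits.
\end{corollary}

\begin{proof}
The eigenvalues $\lambda_i$ of $W_*$ are at least one. For the upper bound, measure the $i$-th eigenvector $\lceil\lambda_i\rceil$ times, turn this into a protocol, and amplify by Lemma~\ref{lem:basic}(iii).

For the lower bound we may assume $C\le T$. Draw $\theta\sim\N(0,2W_*^{-1})$. With probability $0.95$ it lies in the ball of Theorem~\ref{thm:sim}(a) for $\delta=0.05$. So $M=C\log^{O(1)}T$ measurements succeed with probability at least $0.65$. As usual for Gaussian priors \cite{WW84}, the posterior is Gaussian with precision $W_*/2+\sum_tu_tu_t^\top$, however the $u_t$ were chosen. This matrix has trace at most $T/2+M$. If $M<T/2$, then by the definition of $T$ and Anderson's inequality, every ball of radius $\eps$ has posterior mass less than $0.6$. Hence $M\ge T/2$.
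\end{proof}

\subsection{Structured mean estimation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Measuring each coordinate $O(d/\eps^2)$ times always suffices. Hence all the complexities involved have logarithm $O(\ell)$. The first inequality follows from the easy direction and Lemma~\ref{lem:basic}(iii).

For the second, take an optimal protocol for $\Theta^+$, with $C$ bits. By translation, Theorem~\ref{thm:sim}(a) simulates it within $0.1$ on any given ball of radius $r=\Omega(1/\ell)$, with $C\ell^{O(1)}$ measurements. We choose $c$ so that $\eps\le r/12$.

We maintain a point $\theta_i\in\Theta$ with $|\theta-\theta_i|\le R_i=2^{1-i}R$, starting from any $\theta_0\in\Theta$. Put $t=\min\{1,r/R_i\}$ and $\theta'=\theta_i+t(\theta-\theta_i)$. Then $\theta'\in\Theta^+$ and $|\theta'-\theta_i|\le r$. A measurement of $\theta'$ is obtained from one measurement of $\theta$. We simulate the protocol at $\theta'$ independently $O(\log\ell)$ times. By Lemma~\ref{lem:basic}(iii), with probability $1-\ell^{-10}$ this locates $\theta'$ within $3\eps$, and so locates $\theta$ within $3\eps/t$.

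If $t=1$ we are done. Otherwise $3\eps/t\le R_i/4$, and we let $\theta_{i+1}$ be any point of $\Theta$ within $R_i/4$ of the estimate. There are $O(\ell)$ stages, and a union bound completes the proof.
\end{proof}

\subsection{Limits of the equivalence}

\begin{proposition}\label{prop:limits}
Let $d$ be large.
\begin{enumerate}
\item[(i)] There are $\Theta$ and $\eps$, with $R$ and $\eps$ of order $\sqrt{\log d}$, such that $\CC(\Theta^+,\eps)=O(\log d)$ and $\AS(\Theta,3\eps)=\Omega(d/\log d)$.
\item[(ii)] For $2\le R\le d^{1/4}$, there is a protocol with $b=1$ and $C+d=O(d^2\log d/R^4)$ whose simulation within $0.1$ on $\{|\theta|\le R\}$ needs $\Omega(d^2/R^2)$ measurements.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\Theta=\{0,Re_1,\dots,Re_d\}$, where $R$ is a large multiple of $\sqrt{\log d}$, and let $\eps=R/7$. Points of $\Theta^+$ are $2$-sparse. One machine achieves error $\eps$ by sending its two largest coordinates in absolute value, rounded. An estimate within $3\eps$ identifies a point of $\Theta$. For $M$ measurements, the divergence from the run under $0$ to the run under $Re_i$ is $\frac{R^2}2\E_0\sum_tu_{t,i}^2$. Its average over $i$ is at most $R^2M/2d$, so $M=\Omega(d/R^2)$.

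(ii) Let $\tau=R^2/4d$. Each machine sends $1$ with probability $\frac12+(|X|^2-d)/(K\sqrt{d\log d})$, clipped to $[0,1]$, where $K$ is a large constant. The bias from clipping is $O(d^{-10})$. For any constant $c'>0$, averaging $O(\log d/\tau^2)$ bits estimates $|\theta|^2$ within $c'\tau\sqrt d$ with probability $0.9$.

Now draw $\theta\sim\N(0,\tau I)$, so that $|\theta|\le R$ with probability $1-o(1)$. After at most $d/2\tau$ measurements, the posterior is Gaussian, and at least $d/2$ eigenvalues of its covariance are at least $\tau/2$. The posterior characteristic function of $|\theta|^2$ then has modulus at most $(1+\tau^2s^2)^{-d/8}$ at $s$. So its density is $O(1/(\tau\sqrt d))$. For small $c'$, no estimate succeeds with probability above $1/2$.
\end{proof}

\section{From Protocols to Smooth Queries}\label{sec:interaction}

In this section we prove Propositions~\ref{prop:A} and~\ref{prop:B}. Every measure $Q$ below is a probability measure with a bounded density with respect to $\gamma$. We write $Q_\theta(dx)\propto e^{\inner{\theta,x}}Q(dx)$ for its tilt.

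\subsection{Splitting a measure into rapidly mixing pieces}

For $X\sim Q$, let $Y=X+\sqrt{15}\,Z$ and let $\bar Q$ be the law of $Y$. Define
\[
D(Q)=\KL(Q\|\gamma),\qquad \bar D(Q)=\KL(\bar Q\|\bar\gamma),\qquad \Psi(Q)=D(Q)-16\bar D(Q).
\]
Then $\Psi(\gamma)=0$, and $\Psi\ge0$ by Lemma~\ref{lem:ou}(ii).

A \emph{split} of $Q$ is a random message $\omega$ with finitely many values, generated from $X\sim Q$. Write $Q^\omega$ for the law of $X$ given $\omega$. By the chain rule, $\E D(Q^\omega)-D(Q)=\I(X;\omega)$ and $\E\bar D(Q^\omega)-\bar D(Q)=\I(Y;\omega)$. In particular,
\begin{equation}\label{eq:psi}
\E\Psi(Q^\omega)-\Psi(Q)=\I(X;\omega)-16\,\I(Y;\omega)\le \I(X;\omega).
\end{equation}
We measure the failure of $Q$ to mix by its \emph{defect}
\[
\dft(Q)=\sup_{|g|\le1}\Big\{\Var\E[g(X)\mid Y]-\tfrac12\Var g(X)\Big\}\ge0 .
\]
The Hermite expansion shows that $\dft(\gamma)=0$. The next lemma says that the defect can be removed, and that $\Psi$ pays for the information revealed.

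\begin{lemma}[Restoring split]\label{lem:split}
Every $Q$ has a split with $\E\dft(Q^\omega)\le e^{-L}$ and $\I(X;\omega)\le\Psi(Q)-\E\Psi(Q^\omega)$.
\end{lemma}

\begin{proof}
Let $F=D-8\bar D\ge0$. Choose a split for which $\E F(Q^\omega)$ is within $e^{-L}$ of its infimum and is at most $F(Q)$. This is possible because the trivial split has value $F(Q)$. The second property says that $\I(X;\omega)\le8\,\I(Y;\omega)$. By \eqref{eq:psi}, $\E\Psi(Q^\omega)-\Psi(Q)\le-\I(X;\omega)$.

Consider one piece $Q^\omega$ and a function with $|g|\le1$. Split the piece further by a sign $s\in\{\pm1\}$ with $\E[s\mid X]=(g(X)-\E g)/2$. The divergence of a sign with mean $x$ from a uniform sign lies in $[x^2/2,x^2]$. Hence the expected decrease of $F$ is
\[
8\,\I(Y;s)-\I(X;s)\ge\Var\E[g\mid Y]-\tfrac14\Var g .
\]
We may do this in every piece, with nearly optimal functions $g$. The total expected decrease is at most $e^{-L}$, and so $\E\dft(Q^\omega)\le e^{-L}$.
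\end{proof}

\subsection{Resampling from fresh data}

We next show that a fresh sample can be turned into a sample from $Q_\theta$, without knowing $\theta$. Define
\[
\tail_\theta(Q)=\E_Q\big[e^{4|\inner{\theta,X}|}\mathbf 1\{|\inner{\theta,X}|>1/4\}\big].
\]
This is linear in $Q$, and $\tail_{t\theta}\le\tail_\theta$ for $t\in[0,1]$. If $|\theta|\le1/a$, then $\tail_\theta(\gamma)=e^{-\Omega(L)}$.

\begin{lemma}\label{lem:sampler}
For every $Q$ there is a channel, not depending on $\theta$, that maps $G\sim\N(a\theta,I)$ to a pair $(X,Y)$ with the following properties. Given $X$, the law of $Y$ is $\N(X+15\theta,15I)$. If $\theta=0$, then $X\sim Q$. In general, the law of $X$ is within $O(\sqrt\nu)+e^{-\Omega(L)}$ of $Q_\theta$ in total variation, where $\nu=\dft(Q)+\tail_\theta(Q)$.
\end{lemma}

\begin{proof}
By sufficiency, we can generate from $G$ independent vectors $W_1,\dots,W_{L+1}\sim\N(15\theta,15I)$. Let $Q(dx\mid y)\propto e^{-|y-x|^2/30}Q(dx)$. Draw $X_0\sim Q$ and then $X_i\sim Q(\cdot\mid X_{i-1}+W_i)$. Output $X=X_L$ and $Y=X_L+W_{L+1}$.

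Observe that $Q(\cdot\mid y+15\theta)=Q_\theta(\cdot\mid y)$. So each step adds $\sqrt{15}\,Z$ and resamples from the posterior under the prior $Q_\theta$. Its transition operator $\mathcal K$ has stationary law $Q_\theta$. This proves the claim for $\theta=0$.

For the last claim we may assume $\nu\le1/100$. Then
\begin{equation}\label{eq:mgf}
0.99\,e^{-1/4}\le\E_Qe^{\inner{\theta,X}}\le e^{1/4}+0.01 .
\end{equation}
So $dQ_\theta/dQ\in[1/2,2]$ outside a set of mass $O(\nu)$ under both measures. Let $|g|\le1$. In the next display $Y'=X+\sqrt{15}\,Z$, the subscripts $\theta$ and $0$ mean $X\sim Q_\theta$ and $X\sim Q$, and $\tilde g(Y')=\E_\theta[g(X)\mid Y']$. We have
\[
\E_\theta(g-\tilde g)^2\ge\tfrac12\E_0(g-\tilde g)^2-O(\nu)\ge\tfrac14\Var_0g-O(\nu)\ge\tfrac18\Var_\theta g-O(\nu).
\]
The middle step uses $\E_0(g-\tilde g)^2\ge\E_0\Var_0(g\mid Y')\ge\frac12\Var_0g-\dft(Q)$. Therefore
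\[
\Var_\theta(\mathcal Kg)\le\Var_\theta\tilde g\le\tfrac78\Var_\theta g+O(\nu).
\]
Since $|\mathcal Kg|\le1$, we can iterate, and $\Var_\theta(\mathcal K^Lg)\le(7/8)^L+O(\nu)$. Finally,
$|\E_0\mathcal K^Lg-\E_\theta g|\le2\Var_\theta(\mathcal K^Lg)^{1/2}+O(\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
We first refine $\Pi$. Machine $j$ has a public state $Q^{(j)}$, initially $\gamma$. Whenever it writes a bit, we condition its state on that bit. The machine then applies the restoring split of the resulting measure to $X_j$ and writes the outcome, and we condition the state again. The bits of $\Pi$ ignore these extra messages.

Let $\mathbb P$ be the law of the refined run. Let $\mathbb P_j$ be its law when $X_j$ alone is drawn from $\gamma$. By the rectangle property, the law of $X_j$ given the blackboard is $Q^{(j)}_\theta$ under $\mathbb P$, and is $Q^{(j)}$ under $\mathbb P_j$. The density $d\mathbb P/d\mathbb P_j=e^{\inner{\theta,X_j}-|\theta|^2/2}$ lies in $[1/2,2]$ except with probability $e^{-\Omega(L)}$ under either law. So for any random variable $V\in[0,1]$,
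\begin{equation}\label{eq:transfer}
\E V\le2\E_jV+e^{-\Omega(L)},\qquad \E_jV\le2\E V+e^{-\Omega(L)} .
\end{equation}

\emph{Information.} Let $w_t$ be the mutual information between a sample from the speaker's current state and the whole message of round $t$. It is determined by the earlier messages. Let $w^{(j)}$ be the sum of $w_t$ over the rounds of machine $j$, and let $n_j$ be the number of these rounds.

Under $\mathbb P_j$, a bit of machine $j$ carries information at most $1$, so by \eqref{eq:psi} it raises $\Psi(Q^{(j)})$ by at most $1$ in expectation. A restoring split lowers $\Psi(Q^{(j)})$ in expectation by at least the information it carries. Since $\Psi$ starts at $0$ and stays nonnegative, $\E_jw^{(j)}\le2\E_jn_j$. Put $\Gamma=C/\delta$. Using \eqref{eq:transfer} twice,
\[
\mathbb P\Big[\sum_tw_t>\Gamma\Big]\le\frac1\Gamma\sum_j\E\min\{w^{(j)},\Gamma\}\le\frac8\Gamma\sum_j\E n_j+e^{-\Omega(L)}=O(\delta).
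\]

\emph{Mixing.} At any fixed time, $\E_j\tail_\theta(Q^{(j)})=\tail_\theta(\gamma)$ by linearity. Also $\E_j\dft(Q^{(j)})\le Ce^{-L}$, by summing over all restoring splits. By \eqref{eq:transfer} and a sum over $j$, the quantity $\nu_t$ of Lemma~\ref{lem:sampler} for the speaker of round $t$ satisfies $\E\min\{1,\nu_t\}=e^{-\Omega(L)}$.

\emph{The sequential protocol.} In round $t$, a fresh machine applies Lemma~\ref{lem:sampler} to the speaker's state. It sends the message that the speaker would send on the resulting $X$. By Lemma~\ref{lem:basic}(i), the total error is $e^{-\Omega(L)}$. When $\theta=0$, the law of $X$ is exactly the state. So the null information of the round is at most $w_t$, by data processing. We abort before $\sum_tw_t$ exceeds $\Gamma$, which adds error $O(\delta)$.
\end{proof}

\subsection{Log-likelihoods as smooth queries}

Let $h_Q(\theta)=\log\E_Qe^{\inner{\theta,X}}-|\theta|^2/2$. If a message has probability $p$ and posterior $Q$ under $\gamma$, then it has probability $p\,e^{h_Q(\theta)}$ under $\N(\theta,I)$.

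\begin{lemma}\label{lem:score}
For every $Q$ there is a smooth query $f_Q$ of cost at most $D(Q)$ with the following property. If $|\theta|\le1/a$ and $\nu=\dft(Q)+\tail_\theta(Q)\le1/100$, then
\[
|f_Q(a\theta)-h_Q(\theta)|\le\sqrt{D(Q)}\,\big(O(\nu^{1/6})+e^{-\Omega(L)}\big).
\]
\end{lemma}

\begin{proof}
Let $r=d\bar Q/d\bar\gamma$ and $S=16\nabla\log r$. By Lemma~\ref{lem:ou}(ii), $\E_{\bar Q}|S|^2\le16D(Q)/\ln4\le12D(Q)$. Differentiating the identity $e^{h_Q(\theta)}=\E\,r(16\theta+4Z)$ gives
\[
\nabla h_Q(\theta)=\E_{\bar Q_\theta}S .
\]
Here the tilt $\bar Q_\theta$ is the convolution of $Q_\theta$ with $\N(15\theta,15I)$.

Let $\psi(G)=\E[S(Y)\mid G]$ for the channel of Lemma~\ref{lem:sampler}. When $G\sim\gamma$ we have $Y\sim\bar Q$, so $\E_\gamma|\psi|^2\le12D(Q)$. Define
\[
f_Q(x)=\frac1a\int_0^1\inner{x,\E\psi(tx+Z)}\,dt .
\]
Write $\E\psi(x+Z)=\sum_kU_k(x^{\otimes k})$, where $U_k$ is a tensor of order $k+1$ and $\sum_kk!\|U_k\|_F^2=\E_\gamma|\psi|^2$. The coefficient of degree $k+1$ in $f_Q$ is the symmetrization of $U_k/(a(k+1))$. By \eqref{eq:hermite}, the cost of $f_Q$ is at most $a^{-2}\E_\gamma|\psi|^2\le D(Q)$.

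Fix $t\in[0,1]$. Let $r_1$ be the density, with respect to $\bar Q$, of $Y$ when $G\sim\N(ta\theta,I)$. Let $r_2$ be that of $\bar Q_{t\theta}$. In the norms of $L^p(\bar Q)$ we have:
\begin{itemize}
\item $\|r_1-r_2\|_1\le O(\sqrt\nu)+e^{-\Omega(L)}$, by Lemma~\ref{lem:sampler};
\item $\|r_1\|_4=O(1)$, since $r_1$ is a conditional expectation of the likelihood ratio of $G$, and $|a\theta|\le1$;
\item $\|r_2\|_4=O(1)$, by \eqref{eq:mgf} and the bound $\E_Qe^{4|\inner{\theta,X}|}\le e+\nu$.
\end{itemize}
By the Cauchy--Schwarz inequality and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$,
\[
|\E\psi(ta\theta+Z)-\nabla h_Q(t\theta)|\le\sqrt{12D(Q)}\,\|r_1-r_2\|_2\le\sqrt{D(Q)}\big(O(\nu^{1/6})+e^{-\Omega(L)}\big).
\]
Take the inner product with $\theta$ and integrate over $t$, using $h_Q(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
Put $\mu=a\theta$, so that $|\mu|\le1/a$. Consider a round with null information $w$. Append to its message the restoring split of the posterior under $\gamma$. Call the result $\omega$, and let $p_\omega$ and $Q^\omega$ be its probability and posterior under $\gamma$. Let $\nu_\omega=\dft(Q^\omega)+\tail_\mu(Q^\omega)$. By \eqref{eq:psi} and Lemma~\ref{lem:split},
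\[
\sum_\omega p_\omega D(Q^\omega)\le2w,\qquad\sum_\omega p_\omega\nu_\omega=e^{-\Omega(L)} .
\]
We must sample $\omega$ with probability $p_\omega e^{h_\omega}$, where $h_\omega=h_{Q^\omega}(\mu)$.

In one trial we draw $\omega\sim p$ and query $\sqrt L\,f_{Q^\omega}$ at $a\mu$. This gives $v=f_{Q^\omega}(a\mu)+\N(0,1/L)$. We accept with probability $\min\{1,\frac12e^{v-1/(2L)}\}$, which is a $1$-Lipschitz function of $v$.

Suppose that $\nu_\omega\le1/100$. Then $|h_\omega|\le0.3$ by \eqref{eq:mgf}. If $v$ had mean exactly $h_\omega$, the acceptance probability would be within $e^{-\Omega(L)}$ of $\frac12e^{h_\omega}$. The error in the mean is bounded by Lemma~\ref{lem:score}. By the Cauchy--Schwarz and Jensen inequalities, its average under $p$ is at most $\sqrt w\,e^{-\Omega(L)}$. The remaining $\omega$ have total mass $e^{-\Omega(L)}$ under $p_\omega$, by Markov's inequality. The same is true under $p_\omega e^{h_\omega}$, since $e^{h_\omega}\le e^{1/4}+\nu_\omega$.

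By Lemma~\ref{lem:basic}(ii), at most $L$ trials simulate the round within $e^{-\Omega(L)}$. Their expected cost is at most $2L^2w$. The expected total cost is thus at most $2L^2C/\delta$. We abort before the cost exceeds $2L^2C/\delta^2$, which adds error at most $\delta$.
\end{proof}

\section{From Smooth Queries to Linear Measurements}\label{sec:linear}

In this section we prove Proposition~\ref{prop:C}. Here $|\theta|\le1$, $L=\lceil\kappa\log((N+B)/\delta)\rceil$ and $\lambda=\delta^2/L^6$.

\subsection{Projecting onto the influential directions}

Suppose that queries $f_1,\dots,f_n$ arrive one at a time, with influence matrices $\rho_t$ and costs at most $\lambda$. Following \cite{BGKL15}, put $\Sigma_0=0$. Let $P_t$ project onto the eigenvectors of $\Sigma_{t-1}$ with eigenvalue at least $\lambda$, and put $\Sigma_t=\Sigma_{t-1}+P_t^\perp\rho_tP_t^\perp$.

\begin{lemma}\label{lem:pca}
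The ranges of the $P_t$ increase and have dimension at most $n$. There are vector fields $\chi_t$, determined by $f_t$ and $P_t$, such that
\begin{gather}
f_t(\theta)-f_t(P_t\theta)=\inner{P_t^\perp\theta,\E\chi_t(\theta+Z)},\label{eq:chi}\\
\sum_t\E_\gamma\inner{P_t^\perp\theta,\chi_t}^2\le2\lambda,\qquad\sum_t\E_\gamma|\chi_t|^2\le n\lambda,\qquad\sum_t\big(f_t(\theta)-f_t(P_t\theta)\big)^2\le2e\lambda .\label{eq:small}
\end{gather}
If $U$ is the sum of the ranges of the $\rho_t$, then $\chi_t(x)$ depends only on the projection of $x$ onto $U$.
\end{lemma}

\begin{proof}
The update leaves $\Sigma_{t-1}$ unchanged on the range of $P_t$. On the orthogonal complement, it adds a positive semidefinite matrix of norm at most $\lambda$ to one of norm less than $\lambda$. So the ranges increase and $\Sigma_n\preceq2\lambda I$. The dimension bound follows from $\tr\Sigma_n\le n\lambda$.

Let $A_s=P_t+sP_t^\perp$, and define
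\[
\chi_t(x)=\int_0^1\E\nabla\phi_t\big(A_sx+(I-A_s^2)^{1/2}Z'\big)\,ds .
\]
Then $\E\chi_t(\theta+Z)=\int_0^1\nabla f_t(A_s\theta)\,ds$, which gives \eqref{eq:chi}. By Jensen's inequality, $\E_\gamma\chi_t\chi_t^\top\preceq\rho_t$, which gives the first two bounds in \eqref{eq:small}. The third follows from the first by the Cauchy--Schwarz inequality, since the density of $\N(\theta,I)$ has squared $L^2(\gamma)$ norm at most $e$.

Finally, $\nabla\phi_t\in U$ almost everywhere, and by induction the range of $P_t$ lies in $U$. This proves the last claim.
\end{proof}

\subsection{A recursive rejection sampler}

A strategy has \emph{level} $j$ if on every run it makes $2^j$ queries, each of cost at most $\lambda(1-1/L)^j$, and the sum $U$ of the ranges of their influence matrices has dimension at most $2^{j+1}$. The space $U$ may depend on the run.

Fix a strategy of level $j$, and put $n=2^j$. Its \emph{proposal} is the following strategy. When the original asks $f_t$, the proposal asks $(1-1/L)^{-1/2}f_t\circ P_t$ and receives $y_t'$. It then draws a coin $\xi_t\sim\N(0,1)$, and hands the original the answer
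\[
y_t=\sqrt{1-1/L}\;y_t'+\xi_t/\sqrt L .
\]
By Lemma~\ref{lem:pca}, the first half of the proposal has level $j-1$. So does the second half, given any run of the first. For $j=0$ we have $P_1=0$, and the proposal needs no access to $\theta$.

Let $\eta_t=\sqrt L\,(f_t(\theta)-f_t(P_t\theta))$. If $\xi_t$ were drawn from $\N(\eta_t,1)$, then $y_t$ would be a true answer to $f_t$. The density of this ideal process with respect to the proposal is
\[
\Lambda=\exp\Big(\sum_t\xi_t\eta_t-\frac12\sum_t\eta_t^2\Big).
\]
We estimate $\Lambda$ almost without bias, using few measurements. Put $\sigma^2=1/(4L)$ and $\psi_t(y)=\E\chi_t(y+\sqrt{1-\sigma^2}\,Z)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Acceptance test} for a run of the proposal.
\begin{enumerate}
\item Draw independent $\zeta_1,\dots,\zeta_n\sim\N(0,1)$.
\item Independently for $k=1,\dots,L$:
\begin{enumerate}
\item Obtain by measurements the projection onto $U$ of a sample $Y_k\sim\N(\theta,\sigma^2I)$.
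\item Compute the complex vector $v_k=\sqrt L\sum_t(\xi_t+\mathrm i\zeta_t)P_t^\perp\psi_t(Y_k)$. If $|v_k|^2>n$, reject.
\item Measure the real and imaginary parts of $v_k^\top\theta$, each with noise $\N(0,L^{-4})$. Call the result $\hat F_k$.
\end{enumerate}
\item Let $\hat\Lambda=\mathrm{Re}\sum_{k=0}^L\hat F_1\cdots\hat F_k/k!$. Accept with probability $\hat\Lambda/(1+1/L)$, clipped to $[0,1]$.
\end{enumerate}
\end{minipage}}
\end{center}

Since $\dim U\le2n$, the test uses $O(nL^5)$ measurements. The saving comes from sharing each $Y_k$ among all $n$ queries, and from the cancellation in the sum $v_k$.

\begin{lemma}\label{lem:test}
Let $\alpha$ be the acceptance probability given the run. Under the law of the proposal,
\[
\E\big|\alpha-\Lambda/(1+1/L)\big|=e^{-\Omega(L)}.
\]
\end{lemma}

\begin{proof}
For the analysis, draw the $Y_k$ in all of $\R^d$, independently of the run. Define $\hat F_k$ and $\hat\Lambda$ even when the test rejects early.

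\emph{Mean.} Let $F=\sum_t(\xi_t+\mathrm i\zeta_t)\eta_t$, so that $\E_\zeta e^F=\Lambda$. Given the run and $\zeta$, the $\hat F_k$ are independent, and they have mean $F$ by \eqref{eq:chi}. So the conditional mean of $\hat\Lambda$ is $\mathrm{Re}\sum_{k\le L}F^k/k!$, which is within $e^{-L}e^{e|F|}$ of $\mathrm{Re}\,e^F$. The real and imaginary parts of $F$ are martingales with conditionally Gaussian increments, and $\sum_t\eta_t^2\le2eL\lambda\le1$. Hence $\E e^{e|F|}=O(1)$, and
\begin{equation}\label{eq:mean}
\E\big|\E[\hat\Lambda\mid\text{run}]-\Lambda\big|=O(e^{-L}).
\end{equation}

\emph{Moments.} Let $p=2L$. For $g\in L^2(\gamma)$, put $\tilde g(y)=\E g(y+\sqrt{1-\sigma^2}Z')$. By a change of measure and Lemma~\ref{lem:ou}(i),
\[
\E|\tilde g(Y_k)|^p\le e^{|\theta|^2/2\sigma^2}\big(\E|\tilde g(\sigma Z)|^{2p}\big)^{1/2}\le\big(e\|g\|_{L^2(\gamma)}\big)^p .
\]
Condition on the run, and apply this to $g=\inner{P_t^\perp\theta,\chi_t}$ and to $g=|\chi_t|$. Minkowski's inequality and \eqref{eq:small} give
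\[
\Big\|\sum_t\inner{P_t^\perp\theta,\psi_t(Y_k)}^2\Big\|_{p/2}=O(\lambda),\qquad\Big\|\sum_t|\psi_t(Y_k)|^2\Big\|_{p/2}=O(n\lambda).
\]
These bounds then also hold without the conditioning. Now reveal $Y_k$ first. The vector $P_t^\perp\psi_t(Y_k)$ is determined before $\xi_t$ and $\zeta_t$ are drawn. So Lemma~\ref{lem:mart} gives
\[
\|v_k^\top\theta\|_p=O(p\sqrt{L\lambda})=O(L^{-3/2}),\qquad \big\||v_k|\big\|_p=O(L^{-3/2}\sqrt n).
\]
Adding the measurement noise, $\|\hat F_k\|_p=O(L^{-3/2})$.

\emph{Clipping.} By Markov's inequality, with probability $1-e^{-\Omega(L)}$ we have $|v_k|^2\le n$ and $|\hat F_k|\le1/(2L)$ for all $k$. In that case $|\hat\Lambda-1|\le1/L$, so there is no early rejection and no clipping. By H\"older's inequality, $\|\hat\Lambda\|_2\le e$. So the exceptional event contributes $e^{-\Omega(L)}$, and the lemma follows from \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:C}]
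An answer to $f$ can be formed from $q$ answers to $f/\sqrt q$. After splitting and padding, we may assume that the strategy makes exactly $2^J=O(N+B/\lambda)$ queries, each of cost at most $\lambda/4$. For large $\kappa$ we have $J\le L$, and so $\lambda/4\le\lambda(1-1/L)^J$.

Replace every $f_t$ by $f_t\circ P_t$. By \eqref{eq:small} and the chain rule, the divergence between the old and new runs is at most $e\lambda$. By Pinsker's inequality, the error is $O(\delta)$. The new strategy has level $J$.

To simulate a strategy of level $j$, we simulate the two halves of its proposal recursively and apply the acceptance test. On rejection we return to the starting state of that strategy and try again, at most $L$ times. Let $\eps_j$ and $M_j$ be the largest error and the largest expected number of measurements at level $j$, with $\eps_{-1}=M_{-1}=0$. By Lemmas~\ref{lem:test} and~\ref{lem:basic}(ii),
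\[
\eps_j\le O(\eps_{j-1})+e^{-\Omega(L)} .
\]
So $\eps_j\le2^{O(J)}e^{-\Omega(L)}=e^{-\Omega(L)}$ for all $j\le J$.

Each trial is therefore accepted with probability at least $1/(1+2/L)$. The trials are independent, so
\[
M_j\le(1+2/L)\big(2M_{j-1}+O(2^jL^5)\big).
\]
Since $J\le L$, this gives $M_J=O(2^JL^6)=O((N+B)L^{12}/\delta^2)$. We abort after $1/\delta$ times this many measurements, which adds error at most $\delta$.
\end{proof}

\section{Strong Signals}\label{sec:strong}

In this section we prove Proposition~\ref{prop:D}. First replace each bit of $\Pi$ by $L$ copies, each flipped independently with probability $1/3$, and decode by majority. This causes error $e^{-\Omega(L)}$. There are now $CL$ bits, and at most $b'=bL$ from each machine. Every bit has conditional probability in $[1/3,2/3]$.

\subsection{Reduction to one bit per machine}

\begin{lemma}\label{lem:onebit}
Let $a_1^2=10L^2(b'+L)$. On all of $\R^d$, this protocol is simulated within $e^{-\Omega(L)}$ by a process in which each bit equals $1$ with probability $\E\phi(a_1\theta+Z)$. Here $\phi:\R^d\to[1/3,2/3]$ depends on the earlier bits.
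\end{lemma}

\begin{proof}
Let $A(x)\in[0,1]$ be the speaker's factor in the probability of the current blackboard, and let $q=\E A(\theta+Z)$. The speaker's sample has density $A/q$ with respect to $\N(\theta,I)$. Fix the samples and coins of all other machines. Then a given machine has at most $2^{b'}$ possible message sequences, and the probability of each is its final value of $q$. As $q$ only decreases, we have $q\ge2^{-b'}e^{-L}$ for all machines at all times, except with probability $Ce^{-L}$.

Assume this bound. Put $\sigma^2=L/a_1^2$ and $g(y)=\E A(y+\sqrt{1-\sigma^2}Z)/q$. For $Y\sim\N(\theta,\sigma^2I)$, Lemma~\ref{lem:ou}(i) gives $\|g(Y)\|_L\le q^{-\sigma^2L}\le e^{0.1}$. So the set $\{g>2\}$ has mass $e^{-\Omega(L)}$, both under the law of $Y$ and under this law weighted by $g$.

From a sample of $\N(a_1\theta,I)$, generate $L$ independent copies of $Y$. Use them as the proposals of a Metropolis chain, moving from $y$ to $y'$ with probability $\min\{1,g(y')/g(y)\}$. This ratio does not involve $\theta$. Conditioned on all proposals lying in $\{g\le2\}$, the transition kernel dominates one third of its stationary law. So the last state $Y$ is within $e^{-\Omega(L)}$ of the weighted law.

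Now draw $X$ from $\N(Y,(1-\sigma^2)I)$ weighted by $A$. It is within $e^{-\Omega(L)}$ of the speaker's sample, and we compute the bit from $X$. Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\subsection{Low degree or progress}

Put $R_1=a_1R$ and $\beta=e^{-3L/k}$.

\begin{lemma}\label{lem:pack}
Let $|\phi|\le1$ and $z\in\R^d$. Let $f(\Delta)=\E\phi(z+\Delta+Z)$, and let $f_{\le k}$ be its Taylor polynomial of degree $k$ at $0$. There is a list of at most $2e^{R_1^2+2L}$ vectors of length at most $R_1$ with the following property. If $|\Delta|\le R_1$ and $|\inner{u,\Delta}|\le\beta$ for every $u$ in the list, then $|f(\Delta)-f_{\le k}(\Delta)|\le e^{-L}$.
\end{lemma}

\begin{proof}
Let $r_\Delta$ be the part of $x\mapsto e^{\inner{\Delta,x}-|\Delta|^2/2}$ of Hermite degree greater than $k$. Then
\[
f(\Delta)-f_{\le k}(\Delta)=\E[\phi(z+Z)r_\Delta(Z)],\qquad\E_\gamma[r_\Delta r_{\Delta'}]=\sum_{j>k}\frac{\inner{\Delta,\Delta'}^j}{j!}.
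\]
Call $\Delta$ bad if $|\Delta|\le R_1$ and the remainder exceeds $e^{-L}$ in absolute value. The last sum is at most $\beta^k=e^{-3L}$ in absolute value when $|\inner{\Delta,\Delta'}|\le\beta$. In particular, a bad vector has $|\Delta|^2>\beta$.

Take $m$ bad vectors whose pairwise inner products are at most $\beta$ in absolute value. Add their functions $r_\Delta$ with the signs of their remainders. The Cauchy--Schwarz inequality gives
\[
m^2e^{-2L}\le me^{R_1^2}+m^2e^{-3L},
\]
so $m\le2e^{R_1^2+2L}$. A maximal such family is the required list.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:D}]
We simulate the process of Lemma~\ref{lem:onebit}. Put $\mu=a_1\theta$. At the start we obtain $\lceil16R_1^4/\beta^2\rceil+1$ independent samples from $\N(\mu,s^2I)$, where $s=c\beta/(R_1\sqrt{R_1^2+L})$ for a small constant $c$. Since $R_1=H^{O(1)}$, this takes $d\,H^{O(1)}e^{O(L/k)}$ measurements. We maintain a center $z$, initially $0$, and a current sample $G$.

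Before each bit, form the list of Lemma~\ref{lem:pack} for the current $\phi$ and $z$.
\begin{itemize}
\item If some $u$ in the list has $|\inner{u,G-z}|>\beta/2$, choose its sign so that the inner product is positive. Move $z$ to $z+\beta u/(4R_1^2)$, pass to the next sample $G$, and form the list again.
\item Otherwise, use a smooth query to obtain $f_{\le k}(\mu-z)+\N(0,1/L)$. Clip this to $[0,1]$, and output $1$ with that probability.
\end{itemize}
We abort if the samples run out or if $|z|>2R_1$.

The lists tested against a given $G$ are among those that would arise if $G$ never caused a move. These are at most $CL$ lists, and they are independent of $G$. By a Gaussian tail bound and a union bound, with probability $1-e^{-\Omega(L)}$ every test has $|\inner{u,G-\mu}|\le\beta/4$.

Assume this event. A move then has $\inner{u,\mu-z}>\beta/4$, so it decreases $|\mu-z|^2$ by at least $\beta^2/(16R_1^2)$. Hence $|\mu-z|\le R_1$ throughout, and we never abort. When a query is made, $|\inner{u,\mu-z}|\le\beta$ for the whole list. So the queried value is within $e^{-L}$ of the correct probability, which lies in $[1/3,2/3]$. Clipping causes bias $e^{-\Omega(L)}$. Coupling the bits one at a time, the total error is $e^{-\Omega(L)}$.

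It remains to bound the cost. By \eqref{eq:hermite}, the coefficient of degree $j$ in $f_{\le k}$ has Frobenius norm at most $1/\sqrt{j!}$. Substitute $\mu-z=R_1x-z$, where $x=\theta/R$ and $|z|\le2R_1$. The coefficient of degree $i$ in $x$ then has Frobenius norm at most $(k+1)(3R_1)^k/\sqrt{i!}$. By \eqref{eq:hermite}, each query has cost at most $L\,R_1^{O(k)}=H^{O(k)}$.
\end{proof}

\appendix
\section{Toolbox}\label{sec:tool}

For $0<\rho<1$, let $T_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}Z)$.

\begin{lemma}[Ornstein--Uhlenbeck semigroup; see \cite{BGL14}]\label{lem:ou}
\leavevmode
\begin{enumerate}
\item[(i)] If $1<p\le q$ and $\rho^2(q-1)\le p-1$, then $\|T_\rho g\|_{L^q(\gamma)}\le\|g\|_{L^p(\gamma)}$.
\item[(ii)] Let $g$ be a probability density with respect to $\gamma$, let $D=\E_\gamma g\ln g$, and let $g_\rho=T_\rho g$. Then $\E_\gamma g_\rho\ln g_\rho\le\rho^2D$ and $\E_\gamma|\nabla g_\rho|^2/g_\rho\le D/\ln(1/\rho)$.
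\end{enumerate}
\end{lemma}

The last bound holds because the Fisher information of $T_{e^{-t}}g$ is nonincreasing in $t$, and its integral over $t\ge0$ equals $D$. We use (ii) with $\rho=1/4$.

\begin{lemma}\label{lem:mart}
Let $\xi_t$ be standard Gaussian given the past, and let $b_t$ be Euclidean vectors determined by the past. For $p\ge2$,
\[
\Big\|\,\Big|\sum_t\xi_tb_t\Big|\,\Big\|_p\le O(p)\Big\|\sum_t|b_t|^2\Big\|_{p/2}^{1/2}.
\]
\end{lemma}

\begin{proof}
Write the sum $M$ as the final value of a Brownian integral $M_s$, and put $A=\sum_t|b_t|^2$. It\^o's formula gives $\E|M|^p\le\frac{p^2}2\E[A\sup_s|M_s|^{p-2}]$. By the inequalities of H\"older and Doob, this is at most $\frac{ep^2}2\|A\|_{p/2}\|M\|_p^{p-2}$.
\end{proof}

\begin{lemma}[Folklore]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] The total variation distance between two sequential processes is at most the expected sum, under the first, of the distances between their conditional laws for the next step.
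\item[(ii)] Suppose that the sub-probability measure of accepted outcomes in one trial is within $\nu$ of $\alpha P$ in $L^1$, where $P$ is a probability measure and $\alpha\ge1/2$. Then the first accepted outcome of $L$ independent trials is within $O(\nu)+e^{-\Omega(L)}$ of $P$.
\item[(iii)] Suppose that each of $n$ independent estimates is within $\eps$ of $\theta$, in some norm, with probability at least $0.55$. Then they determine an estimate that is within $3\eps$ with probability $1-e^{-\Omega(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), couple the processes until they first differ. For (ii), normalize the accepted measure, whose mass is at least $1/2-\nu$. For (iii), output an estimate that is within $2\eps$ of more than half of the estimates.
\end{proof}

\end{document}
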